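\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.15in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}

\title{Global Identification of the Random Rule Model\\ without Repeated Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Random Rule Model of Seror (2026), a softmax gate over menu features selects one of several deterministic decision rules. The known condition for global identification of the gate needs groups of menus with exactly equal features. We remove this requirement. When the library contains the two attention rules and there are at least two features, we give a necessary and sufficient condition for generic global identification. It involves only the rules' recommendations and can be checked by bipartite matching. For arbitrary libraries, a count over partitions of the library characterizes generic local identification, and one spare menu across each partition gives global identification up to an explicit finite set of symmetries. A library of $F$ rules needs only $\lceil\log_3(F+1)\rceil$ distinct patterns of recommendations, against $F-1$ under the earlier condition.
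\end{abstract}

\section{Introduction}\label{sec:intro}

One explanation of random choice is that people draw on several simple procedures and use different ones in different circumstances. The Random Rule Model of Seror (2026) makes this explanation estimable. Each of $F$ known rules recommends the left option, recommends the right option, or abstains. A softmax gate, with scores affine in $d$ menu features, selects one of the rules that do not abstain. The resulting attribution of behavior to rules is meaningful only if choice probabilities determine the gate.

Seror's global identification result (his Theorem~1 and Corollary~2) shows that they do, provided that features repeat. It requires $d+1$ affinely independent feature values, each shared exactly by at least $F-1$ menus whose recommendations satisfy a rank condition. With continuously distributed features this event has probability zero. In Seror's own application the feature values are essentially all distinct. He therefore checks the condition on clusters of menus, and he notes that this approximation is not covered by his theory. For distinct features he gives a Jacobian condition, which is only local.

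This paper characterizes global identification when no feature value repeats. The main result, Theorem~\ref{thm:main}, concerns libraries that contain an always-left rule and an always-right rule, as Seror's does. First discard, repeatedly, any other rule that is active at exactly $d+1$ menus, along with those menus. Apart from one trivial case, the gate is then generically identified if and only if two things are true of what remains. Every set of rules must be active at more menus than it has free parameters, and no two rules may behave identically.

The criterion improves on the earlier condition in three ways. It needs no repeated features. It is necessary as well as sufficient. It also requires much less switching by the rules: three distinct patterns of recommendations can identify a twelve-rule library, whereas the rank condition needs eleven. The criterion even holds for some libraries in which the rank condition fails on every possible dataset.

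Two further results cover arbitrary libraries. Theorem~\ref{thm:general} gives necessary and sufficient menu counts that differ by one, and it describes the whole identified set under the sufficient count. Proposition~\ref{prop:every} shows that under a rank condition of Seror's type, with one menu to spare, \emph{every} gate is identified at almost all feature values. Throughout, identification is against all competing gates, including degenerate ones. The results use the affine form of the gate, as Seror's Corollary~2 does. Without some restriction on the gate, menus with different features would say nothing about each other.

\paragraph{Related literature.}
Our sufficiency proofs use a dimension count due to Sontag (1996, 2002). He showed that $r+1$ generic inputs separate a given parameter of an $r$-parameter analytic response from every parameter that can be separated from it at all. Alberti et al.\ (2026) extend this principle to larger model classes and sampling spaces, and Sontag (2026) allows some inputs to be prescribed. These results concern a single analytic response and take as given which parameters are distinguishable. Here each pattern of recommendations has its own response, which typically does not identify the gate and may be observed only once. We determine which gates are distinguishable and how the menus must be spread over the rules. Sontag shows by examples that the extra input can be needed. Theorem~\ref{thm:main} determines exactly when it is needed in this model.

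The count in Theorem~\ref{thm:general} is the partition-connectivity of hypergraphs studied by Frank, Kir\'aly and Kriesell (2003). For graphs it characterizes the rigidity of body--bar frameworks (Tay, 1984), and with one spare bar it characterizes their global rigidity (Connelly, Jord\'an and Whiteley, 2013). That analogy suggested the form of the theorem, although we use none of these results. The separation of exactly determined from overdetermined rules follows the idea of Dulmage and Mendelsohn (1958). We also borrow the comparison of extreme terms of exponential sums (Ritt, 1927) and the construction of real solutions from a piecewise linear limit (Viro, 2001).

Finally, the model is a version, with features, of the group comparison model of Huang, Weng and Lin (2006). It is also a mixture of experts. Identification results for such mixtures, such as that of Jiang and Tanner (1999), require distinct experts. They do not apply here, because all rules on the same side of a menu produce the same outcome.

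\section{Model}\label{sec:model}

\subsection{Setup}

Let $\F$ be a library of $F\ge2$ rules, and let $\T=\{1,\dots,T\}$ index binary menus. Menu $t$ has features $x_t\in\R^d$, with $d\ge1$, and a \emph{pattern} $(L_t,R_t)$. These are the disjoint sets of rules that recommend left and right. Rules in $L_t\cup R_t$ are \emph{active} at $t$, and the others abstain. We assume that both sets are nonempty, since other menus carry no information about the gate.

Rule $f$ has an affine \emph{score} $s_f(x)=\alpha_f+\beta_f^\top x$ and a weight $\omega_f(x)=e^{s_f(x)}$. The log-odds of choosing left at menu $t$ are $\delta_t(\theta,x_t)$, where $\theta=(s_f)_{f\in\F}$ and
\begin{equation}\label{eq:delta}
\delta_t(\theta,x):=\log\sum_{f\in L_t}\omega_f(x)-\log\sum_{f\in R_t}\omega_f(x).
\end{equation}
This is Seror's conditional-on-activity model, without the numerical guard that he also omits when studying identification. A \emph{gate} $\theta$ is a list of scores up to the addition of a common affine function. Setting one baseline score $s_{f_0}$ to zero identifies the space $\Theta$ of gates with $\R^K$, where
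\[
m:=d+1,\qquad K:=m(F-1).
\]

For later comparison, define
\begin{equation}\label{eq:h}
h_t(x):=\mathbf 1_{L_t}-e^{\delta_t(\theta,x)}\,\mathbf 1_{R_t}\in\R^{\F},
\qquad\text{so that}\qquad h_t(x)^\top\omega(x)=0.
\end{equation}
Seror's conditions ask for $m$ feature values such that (G1) at each of them, the vectors $h_t$ of the menus sharing that value have rank $F-1$, and (G2) the values are affinely independent.

\subsection{Designs and generic identification}

The \emph{design} is the list of patterns $(L_t,R_t)_{t\in\T}$. For $\bx=(x_1,\dots,x_T)$, the identified set is
\[
I(\theta,\bx):=\{\theta'\in\Theta:\ \delta_t(\theta',x_t)=\delta_t(\theta,x_t)\text{ for all }t\in\T\}.
\]

\begin{definition}[Generic identification]
A design is \emph{generically identifying} if $I(\theta,\bx)=\{\theta\}$ for Lebesgue almost every $(\theta,\bx)$. It is \emph{generically locally identifying} if $\theta$ is isolated in $I(\theta,\bx)$ for almost every $(\theta,\bx)$.
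\end{definition}

The set on which $I(\theta,\bx)\ne\{\theta\}$ is the projection of a $\sigma$-compact set. It is therefore Borel, and Fubini's theorem applies to it. A statement valid for almost every $\bx$ holds with probability one whenever the features have a joint density conditional on the patterns. Different patterns may occupy disjoint regions of feature space.

\begin{definition}[Independent slopes]
A gate has \emph{independent slopes} if the vectors $\beta_f-\beta_{f_0}$, $f\neq f_0$, are linearly independent over the rationals.
\end{definition}

This property does not depend on $f_0$. It fails only on a countable union of proper subspaces, so it holds for almost every gate, even when $d=1$ and $F$ is large.

\section{Identification via Feature Variation}\label{sec:id}

\paragraph{Identification at a fixed pattern.}
Seror's argument fixes the features and varies the pattern. We begin by fixing the pattern and varying the features.

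\begin{theorem}[Fixed-pattern identification]\label{thm:pattern}
Let $\theta$ have independent slopes and let $\theta'$ be any gate. Then $\delta_t(\theta',\cdot)=\delta_t(\theta,\cdot)$ on $\R^d$ if and only if there are an affine function $c$ and a permutation $\pi$ of $L_t\cup R_t$, preserving each of $L_t$ and $R_t$, such that
\[
s'_f=s_{\pi f}+c\qquad\text{for all }f\in L_t\cup R_t .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Cross-multiplying the odds gives an identity between products of exponential sums with positive coefficients. We keep the terms that are extreme for a suitable rational functional. Since nothing cancels, counting these terms shows that the two numerators differ by a single exponential factor. See Appendix~\ref{app:pattern}.
\end{proof}

\paragraph{From one pattern to a finite design.}
Permutations at different menus must fit together. Write $e_f$ for the unit vectors of $\mathbb Z^{\F}$. A \emph{symmetry} of the design is a family $\pi=(\pi_t)_{t\in\T}$ of side-preserving permutations of the active sets for which there are vectors $v_f\in\mathbb Z^{\F}$ with
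\begin{equation}\label{eq:sym}
v_f-v_g=e_{\pi_tf}-e_{\pi_tg}\qquad\text{whenever $f$ and $g$ are active at $t$.}
\end{equation}
Let $\theta^\pi$ be the gate with scores $s^\pi_f=\sum_g v_{f,g}\,s_g$. When the active sets connect the library, the $v_f$ are unique up to a common translation, so $\theta^\pi$ is well defined.

Two rules are \emph{twins} on a set of menus if they give the same response (left, right or abstain) at each of them. Exchanging twins is a symmetry, but there can be others. With the patterns $(\{1,2\},\{3\})$ and $(\{1\},\{4\})$ there are no twins, yet the scores $(s_2,\,s_1,\,s_3,\,s_4+s_2-s_1)$ give the same probabilities as $(s_1,s_2,s_3,s_4)$.

A menu \emph{crosses} a partition of $\F$ if its active set meets at least two blocks.

\begin{theorem}[Arbitrary libraries]\label{thm:general}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A design is generically locally identifying if and only if every partition of $\F$ into $k\ge2$ blocks is crossed by at least $m(k-1)$ menus.
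\item Suppose that every such partition is crossed by at least $m(k-1)+1$ menus. Then, for every $\theta$ with independent slopes and almost every $\bx$,
\[
I(\theta,\bx)=\{\theta^\pi:\ \pi\text{ is a symmetry of the design}\},
\]
and distinct symmetries give distinct gates. In particular, the design is generically identifying if and only if its only symmetry is the identity.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Classify a competing gate by the set $S$ of menus at which it reproduces the entire function $\delta_t(\theta,\cdot)$. If the active sets in $S$ split the library into $k$ connected components, Theorem~\ref{thm:pattern} leaves the competitor $m(k-1)$ degrees of freedom. Every crossing menu lies outside $S$ and removes one of them. See Appendix~\ref{app:general}.
\end{proof}

\paragraph{The exact criterion.}
Theorem~\ref{thm:general} does not settle global identification when a count holds with equality. We settle it for libraries that contain Seror's two \emph{attention rules}: a rule $a$ that belongs to every $L_t$ and a rule $b$ that belongs to every $R_t$. The remaining rules, $\G:=\F\setminus\{a,b\}$, are called \emph{structured}.

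\begin{definition}[Core]
As long as some structured rule is active at exactly $m$ of the remaining menus, remove that rule and those $m$ menus. When no removal is possible, the remaining structured rules $\G^*$ and menus $\T^*$ form a \emph{core}. For a set $U$ of remaining rules, $N(U)$ is the set of menus in $\T^*$ at which some rule of $U$ is active.
\end{definition}

\begin{theorem}[Global identification without repeated features]\label{thm:main}
Let $d\ge2$, let the library contain the attention rules, and fix any core. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item The design is generically identifying.
\item Either $\G^*=\varnothing$ and $|\T^*|\ge m$, or $\G^*\neq\varnothing$ and the following three conditions hold.
\begin{enumerate}[label=(C\arabic*)]
\item \textbf{A spare menu overall:} $|\T^*|\ge m(|\G^*|+1)+1$.
\item \textbf{A spare menu for each set of rules:} $|N(U)|\ge m|U|+1$ for every nonempty $U\subseteq\G^*$.
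\item \textbf{No twins:} no two rules of $\G^*\cup\{a,b\}$ are twins on $\T^*$.
\end{enumerate}
\end{enumerate}
Under (ii), $I(\theta,\bx)=\{\theta\}$ for every $\theta$ with independent slopes and almost every $\bx$. This last statement also holds for $d=1$.
\end{theorem}

\begin{proof}[Proof sketch]
A rule that is active at exactly $m$ menus is determined by interpolation once the other rules are known, and removing it does not change the answer. On the core, the attention rules force every symmetry to permute twins, so sufficiency follows from Theorem~\ref{thm:general}. The main work is to show that the spare menus are necessary. When a count is tight, we construct two gates that agree in the piecewise linear limit of \eqref{eq:delta}. A fixed point argument turns them into an open set of failures in the model itself. See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[Numbers of menus and of patterns]\label{cor:counts}
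Let $d\ge2$ and $F\ge3$, and let the library contain the attention rules.
\begin{enumerate}[label=(\roman*)]
\item If no rule ever abstains, the design is generically identifying if and only if $T\ge K+1$ and no two rules are twins.
\item The least number of distinct patterns in a generically identifying design is $\lceil\log_3(F+1)\rceil$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) If $T=m$, one removal leaves no menus, and both sides of the equivalence are false. Otherwise the design is its own core, (C1) reads $T\ge K+1$, and (C1) implies (C2).

(ii) With $n$ distinct patterns, each rule is described by a word of length $n$ in three letters. Identification requires these words to be distinct and to differ from the word that always abstains. Hence $3^n-1\ge F$. Conversely, choose $F$ such words, including the all-left and all-right words, and use each pattern $K+1$ times. Nothing is removed, and (C1)--(C3) hold.
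\end{proof}

\paragraph{Comparison with the rank condition.}
Condition (G1) needs $F-1$ distinct patterns, because menus with equal features and equal patterns have the same vector $h_t$. It can also be impossible to satisfy. Suppose that two structured rules $f$ and $g$ are always active and always disagree. Then $e_f+e_g-e_a-e_b$ is orthogonal to every $h_t(x)$, as is $\omega(x)$, so the rank in any cell is at most $F-2$. Nevertheless, by Corollary~\ref{cor:counts}(i), the library $\{a,b,f,g\}$ is generically identified by any $K+1$ menus among which both of its patterns occur.

Corollary~\ref{cor:counts}(i) also shows what repetition contributes. Conditions (G1)--(G2) can hold with exactly $K$ menus. Without abstention, $K$ menus with generic features are never generically identifying, so the spare menu cannot be dropped.

\paragraph{Gates with dependent slopes.}
Independence of slopes excludes some natural gates, such as those that ignore the features. A rank condition covers these as well, again without repetition. Fix $\theta$ and any reference point $\bar x\in\R^d$. Call a set of menus \emph{spanning} if its vectors $h_t(\bar x)$ have rank $F-1$. Thus the menus would satisfy (G1) if their features were all moved to $\bar x$.

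\begin{proposition}[Identification of every gate]\label{prop:every}
Let the library and the gate $\theta$ be arbitrary. Suppose that, after any one menu is deleted, the design still contains $m$ disjoint spanning sets. Then $I(\theta,\bx)=\{\theta\}$ for almost every $\bx$.
\end{proposition}

The proof is in Appendix~\ref{app:every}. The hypothesis holds, for example, if there are $m+1$ disjoint spanning sets.

\paragraph{Discrete features.}
Adding menus can only shrink the identified set, so our sufficient conditions need hold only for a subset of the menus. Suppose now that $x=(x^c,x^0)$, where $x^c$ is continuous and $x^0\in\R^{d_0}$ is discrete. The menus with a given value of $x^0$ follow the model \eqref{eq:delta} in $x^c$, with intercepts that are affine in $x^0$. If these menus form a generically identifying design at each of $d_0+1$ affinely independent values of $x^0$, interpolating the intercepts recovers the whole gate generically. One continuous feature is enough for this argument.

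\subsubsection*{Diagnostics: checking the criterion}

The core, (C1) and (C3) are read directly from the table of recommendations. By Hall's marriage theorem, (C2) holds if and only if, for each $g\in\G^*$, one can assign $m+1$ menus of $N(\{g\})$ to $g$ and $m$ menus of $N(\{f\})$ to every other $f\in\G^*$, using no menu twice. The criterion is therefore decided by at most $F-2$ bipartite matching problems. It uses no estimated probabilities and no numerical rank tolerance.

\section{Estimation and inference}\label{sec:est}

Seror proves asymptotic normality for a two-step estimator built on cells of equal features, but his main estimates come from least squares. Our results justify least squares directly, by the standard minimum distance argument (Newey and McFadden, 1994). Let $p_t(\theta)$ be the probability of choosing left at menu $t$. Let $\hat p_t$ be the frequency in $n_t$ trials, with all trials independent and $n_t/n\to\tau_t\in(0,\infty)$.

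\begin{corollary}[Least squares without cells]
Let the design be generically identifying. For almost every $(\theta,\bx)$, any minimizer $\hat\theta$ of $\sum_t(p_t(\theta')-\hat p_t)^2$ over a fixed compact neighborhood of $\theta$, of any size, is consistent as $n\to\infty$, and
\[
\sqrt n(\hat\theta-\theta)\xrightarrow{d}\mathcal N\big(0,\ (P^\top P)^{-1}P^\top\Sigma P(P^\top P)^{-1}\big),
\]
where $P=\partial p/\partial\theta^\top$ and $\Sigma=\operatorname{diag}\big(p_t(1-p_t)/\tau_t\big)$.
\end{corollary}

\begin{proof}
The objective converges uniformly to a continuous function whose only zero is $\theta$, which gives consistency. By Step~2 of Appendix~\ref{app:general}, $P$ has rank $K$ almost everywhere. Expanding the first-order condition gives $\sqrt n(\hat\theta-\theta)=(P^\top P)^{-1}P^\top\sqrt n(\hat p-p)+o_p(1)$, and the central limit theorem applies.
\end{proof}

\section{Application: The Risky Choice Design}\label{sec:app}

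Theorem~\ref{thm:main} can be checked for Seror's \texttt{choices13k} design from his Table~2 alone. There are $T=9{,}831$ menus, ten structured rules and $d=11$ effective features, so $m=12$ and $K=132$. The least active rule is active at $2{,}957$ menus, so the design is its own core. Condition (C1) asks for $133$ menus and (C2) for at most $121$, and both hold.

For (C3), the activity counts differ except within two groups. The rules \textsc{SAL}, \textsc{A1} and \textsc{A2} recommend left with frequencies $0.485$, $1$ and $0$. The rules \textsc{DIS} and \textsc{DISmed} do so with frequencies $0.322$ and $0.336$. There are therefore no twins, and the design is generically identifying, with no clustering of menus.

This conclusion concerns the observed patterns combined with generic features. It does not certify the particular feature values in the dataset, some of which are discrete.

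\section{Conclusion}

Global identification of the Random Rule Model does not require repeated features. With the attention rules and at least two features, generic global identification is equivalent to a matching condition and the absence of twins on the core of the design. Two boundary cases remain open: designs with a tight count when $d=1$, and designs with a tight count when the library lacks the attention rules. Theorem~\ref{thm:general} gives local identification in both.

\begingroup
\small
\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alberti, G. S., D. Poletti, S. Sanna and M. Santacesaria (2026). Analytic inverse problems with finitely many random measurements. arXiv:2608.14324.
\item Connelly, R., T. Jord\'an and W. Whiteley (2013). Generic global rigidity of body--bar frameworks. \emph{J. Combin. Theory Ser. B} 103, 689--705.
\item Dulmage, A. L. and N. S. Mendelsohn (1958). Coverings of bipartite graphs. \emph{Canad. J. Math.} 10, 517--534.
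\item Frank, A., T. Kir\'aly and M. Kriesell (2003). On decomposing a hypergraph into $k$ connected sub-hypergraphs. \emph{Discrete Appl. Math.} 131, 373--383.
\item Huang, T.-K., R. C. Weng and C.-J. Lin (2006). Generalized Bradley--Terry models and multi-class probability estimates. \emph{J. Mach. Learn. Res.} 7, 85--115.
\item Jiang, W. and M. A. Tanner (1999). On the identifiability of mixtures-of-experts. \emph{Neural Networks} 12, 1253--1258.
\item Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics}, Vol.~4, 2111--2245.
\item Ritt, J. F. (1927). A factorization theory for functions $\sum a_ie^{\alpha_ix}$. \emph{Trans. Amer. Math. Soc.} 29, 584--596.
\item Seror, A. (2026). A Random Rule Model. arXiv:2603.04105.
\item Sontag, E. D. (1996). Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets. \emph{Adv. Comput. Math.} 5, 245--268.
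\item Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12, 553--583.
\item Sontag, E. D. (2026). When can one identify $r$ parameters with $r+1$ experiments in which the first $r$ are predetermined? arXiv:2612.47474.
\item Tay, T.-S. (1984). Rigidity of multi-graphs I: Linking rigid bodies in $n$-space. \emph{J. Combin. Theory Ser. B} 36, 95--112.
\item Viro, O. (2001). Dequantization of real algebraic geometry on logarithmic paper. \emph{European Congress of Mathematics (Barcelona, 2000)}, Vol.~I, 135--146.
\end{list}
\endgroup

\appendix

\section{Proof of Theorem~\ref{thm:pattern} (fixed-pattern identification)}\label{app:pattern}

\begin{proof}
Sufficiency is immediate from \eqref{eq:delta}. We prove necessity and drop the index $t$.

\textbf{Step 1 (positive exponential sums).}
A \emph{positive sum} is a function $P(x)=\sum_{i=1}^n c_ie^{b_i^\top x}$ with $n\ge1$, all $c_i>0$, and distinct $b_i\in\R^d$. Distinct exponentials are linearly independent, so this representation is unique. Write $\#P=n$. For positive sums $P$ and $Q$,
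\begin{equation}\label{eq:sumset}
\#(PQ)\ge\#P+\#Q-1.
\end{equation}
To see this, list their exponents lexicographically as $b_1<\dots<b_n$ and $b'_1<\dots<b'_k$. The exponents $b_1+b'_1<\dots<b_n+b'_1<b_n+b'_2<\dots<b_n+b'_k$ all occur in $PQ$, because no terms cancel.

Let $\xi$ be a $\mathbb Q$-linear functional on a rational vector space that contains the exponents. Let $P^\xi$ be the sum of the terms of $P$ whose exponents maximize $\xi$. Then $(PQ)^\xi=P^\xi Q^\xi$.

\textbf{Step 2 (extreme terms).}
Put $P=\sum_{f\in L}\omega_f$ and $Q=\sum_{f\in R}\omega_f$, and define $P',Q'$ in the same way from $\theta'$. The hypothesis says that $PQ'=P'Q$. The slopes of $\theta$ are distinct, so $\#P=|L|$ and $\#Q=|R|$, while $\#P'\le|L|$.

Fix $g\in R$. By independence, there is a $\mathbb Q$-linear functional $\xi$ on the rational span of the slopes of both gates such that $\xi(\beta_f-\beta_g)=-1$ for all $f\ne g$. Then $P^\xi=P$ and $Q^\xi=\omega_g$, so
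\[
P\cdot(Q')^\xi=(P')^\xi\cdot\omega_g .
\]
By \eqref{eq:sumset},
\[
|L|+\#(Q')^\xi-1\ \le\ \#(P')^\xi\ \le\ \#P'\ \le\ |L|.
\]
Hence $(Q')^\xi$ has one term and $(P')^\xi=P'$. It follows that $P'=e^cP$, where $c=\log\big((Q')^\xi/\omega_g\big)$ is affine. The identity $PQ'=P'Q$ then gives $Q'=e^cQ$.

\textbf{Step 3 (matching the rules).}
The sum $e^cP$ has $|L|$ distinct exponents, and it equals the sum of the $|L|$ terms $\omega'_f$, $f\in L$. These terms therefore match those of $e^cP$ one to one. The same holds for $R$. The two matchings define $\pi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general} (arbitrary libraries)}\label{app:general}

Fix $\theta$. For $S\subseteq\T$, let
\[
E_S:=\{\theta'\in\Theta:\ \delta_t(\theta',\cdot)=\delta_t(\theta,\cdot)\text{ on }\R^d\text{ for all }t\in S\}.
\]
We write $\dim E\le e$ if $E$ is covered by countably many smooth images of open subsets of Euclidean spaces of dimension at most $e$. The following lemma applies the incidence argument of Sontag (1996) to each $S$ separately.

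\begin{lemma}\label{lem:incidence}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\dim E_S\le T-|S|$ for all $S\subsetneq\T$, then $I(\theta,\bx)\setminus E_\T$ is countable for almost every $\bx$.
\item If $\dim E_S\le T-|S|-1$ for all $S\subsetneq\T$, then $I(\theta,\bx)=E_\T$ for almost every $\bx$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $E_\T\subseteq I(\theta,\bx)$. Let $\theta'\in I(\theta,\bx)\setminus E_\T$, and let $S\subsetneq\T$ be the set of all $t$ with $\delta_t(\theta',\cdot)=\delta_t(\theta,\cdot)$. Write $\theta'=\varphi(u)$, where $\varphi:O\to\Theta$ is one of the maps covering $E_S$ and $O\subseteq\R^e$ is open. Put
\[
g_t(u,x):=\delta_t(\varphi(u),x)-\delta_t(\theta,x).
\]
For $t\notin S$, the function $g_t(u,\cdot)$ is analytic, is not identically zero, and vanishes at $x_t$. Taking a nonzero derivative of lowest order at $x_t$, we obtain a multi-index $\gamma_t$ and a coordinate $i_t$ with
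\begin{equation}\label{eq:manifold}
\partial_x^{\gamma_t}g_t(u,x_t)=0,\qquad \partial_{i_t}\partial_x^{\gamma_t}g_t(u,x_t)\ne0\qquad(t\notin S).
\end{equation}

Now fix $S$, $\varphi$ and $(\gamma_t,i_t)_{t\notin S}$. There are countably many such choices. The equation for $t$ involves no feature vector other than $x_t$, so the equations in \eqref{eq:manifold} have independent gradients. They define a smooth submanifold of $O\times\R^{dT}$ of dimension $e+dT-(T-|S|)$.

In case (b) this dimension is less than $dT$, so the projection of the manifold to $\R^{dT}$ is a null set. In case (a) it is at most $dT$. By Sard's theorem almost every $\bx$ is then a regular value of the projection, and its preimage is discrete, hence countable. Taking the union over all choices proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\textbf{Step 1 (the dimension of $E_S$).}
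Let $\theta$ have independent slopes. Join two rules if they are both active at some menu of $S$, and let $k(S)$ be the number of connected components, isolated rules included. By Theorem~\ref{thm:pattern}, every $\theta'\in E_S$ satisfies
\begin{equation}\label{eq:diff}
s'_f-s'_g=s_{\pi_tf}-s_{\pi_tg}\qquad(t\in S,\ f,g\in L_t\cup R_t)
\end{equation}
for one of finitely many families $(\pi_t)_{t\in S}$ of side-preserving permutations. Given the family, \eqref{eq:diff} fixes all score differences within each component. Hence $E_S$ lies in finitely many affine subspaces of dimension at most $m(k(S)-1)$. No menu of $S$ crosses the partition into components, so $T-|S|$ is at least the number of menus that do.

\textbf{Step 2 (a dichotomy).}
Let $J(\theta,\bx)$ be the Jacobian of $(\delta_t(\theta,x_t))_{t\in\T}$ with respect to $\theta$. Its entries are analytic. If it has rank $K$ somewhere, it has rank $K$ almost everywhere, and the design is generically locally identifying.

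Otherwise fix any $\bx$. The rank of $J(\cdot,\bx)$ attains its maximum, which is less than $K$, on an open set of full measure. By the constant rank theorem, $I(\theta,\bx)$ contains a curve through $\theta$ for every $\theta$ in that set.

\textbf{Step 3 (proof of (i)).}
Suppose that a partition into $k$ blocks is crossed by fewer than $m(k-1)$ menus. Adding one affine function to all scores in each block gives a space of perturbations of dimension $m(k-1)$ in $\Theta$. These perturbations do not affect the menus that do not cross. Hence $J$ has a nonzero kernel everywhere, and the second alternative of Step~2 holds.

Conversely, suppose that all the counts in (i) hold. Then $k(\T)=1$, so $E_\T$ is finite, and $\dim E_S\le T-|S|$ for all $S$ by Step~1. By Lemma~\ref{lem:incidence}(a), $I(\theta,\bx)$ is countable for every $\theta$ with independent slopes and almost every $\bx$. This excludes the second alternative.

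\textbf{Step 4 (proof of (ii)).}
Let $S\subsetneq\T$. If $k(S)\ge2$, then $T-|S|\ge m(k(S)-1)+1$ by hypothesis. If $k(S)=1$, the same inequality holds because $S\neq\T$. Lemma~\ref{lem:incidence}(b) gives $I(\theta,\bx)=E_\T$ for almost every $\bx$.

It remains to describe $E_\T$. Each $\theta^\pi$ satisfies \eqref{eq:diff} for all $t$, so it lies in $E_\T$. Conversely, let $\theta'\in E_\T$, with permutations $\pi_t$ as in \eqref{eq:diff}. Summing \eqref{eq:diff} along a path from $f$ to $f_0$ gives $s'_f-s'_{f_0}=\sum_gv_{f,g}s_g$, where $v_f$ is an integer vector whose coordinates sum to zero. By independence of the slopes, the map $v\mapsto\sum_gv_gs_g$ is injective on such vectors. Hence \eqref{eq:diff} implies \eqref{eq:sym}, and $\theta'=\theta^\pi$.

The same injectivity shows that $\theta'$ determines $e_{\pi_tf}-e_{\pi_tg}$ for all distinct $f,g$ active at $t$. It therefore determines $\pi$.
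\end{proof}

\section{Proof of Theorem~\ref{thm:main} (the exact criterion)}\label{app:main}

We normalize $s_b=0$. The piecewise linear limit of \eqref{eq:delta} is
\[
\delta^\infty_t(\theta,x):=\max_{f\in L_t}s_f(x)-\max_{f\in R_t}s_f(x).
\]
For all $M>0$, $\theta$ and $x$,
\begin{equation}\label{eq:limit}
\big|M^{-1}\delta_t(M\theta,x)-\delta^\infty_t(\theta,x)\big|\le M^{-1}\log F.
\end{equation}

Let $U\subseteq\F\setminus\{b\}$, and suppose that the set $S$ of menus at which some rule of $U$ is active has exactly $m|U|$ elements. Write $\theta=(\theta_U,\theta_{-U})$. A \emph{witness} for $U$ consists of features $(x_t)_{t\in S}$ and two gates $\theta\ne\theta'$ with $\theta_{-U}=\theta'_{-U}$ such that:
\begin{enumerate}[label=(W\arabic*)]
\item $\delta^\infty_t(\theta,x_t)=\delta^\infty_t(\theta',x_t)$ for all $t\in S$;
\item the map $\Phi(\eta):=\big(\delta_t^\infty((\eta,\theta_{-U}),x_t)\big)_{t\in S}$ is injective near $\eta=\theta'_U$.
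\end{enumerate}

\begin{lemma}\label{lem:witness}
If a witness exists, global identification fails on a nonempty open subset of $\Theta\times\R^{dT}$.
\end{lemma}

\begin{proof}
Choose a bounded open neighborhood $O$ of $\theta'_U$ on which $\Phi$ is injective and whose closure does not contain $\theta_U$. The domain and target of the continuous map $\Phi$ both have dimension $m|U|$. By invariance of domain, $\Phi$ maps $O$ homeomorphically onto an open set. That set contains a closed ball $B$ of some radius $r>0$ centered at $y:=\Phi(\theta'_U)$. By (W1), $y=\Phi(\theta_U)$ as well.

For a gate $\tilde\theta$ and features $(\tilde x_t)_{t\in S}$, put
\[
\Psi(\eta):=M^{-1}\Big(\delta_t\big(M(\eta,\tilde\theta_{-U}),\tilde x_t\big)-\delta_t\big(M\tilde\theta,\tilde x_t\big)\Big)_{t\in S}.
\]
By \eqref{eq:limit} and the uniform continuity of $\delta_t^\infty$ on bounded sets, we can fix a large $M$ and an open neighborhood $W$ of $(\theta,(x_t)_{t\in S})$ such that, for every $(\tilde\theta,(\tilde x_t)_{t\in S})\in W$,
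\[
\tilde\theta_U\notin O\qquad\text{and}\qquad\|\Psi(\eta)-(\Phi(\eta)-y)\|\le r\quad\text{for all }\eta\in O.
\]
The continuous map $v\mapsto v-\Psi(\Phi^{-1}(v))$ then sends $B$ into itself. By Brouwer's theorem, $\Psi$ has a zero $\eta\in O$.

The gates $M(\eta,\tilde\theta_{-U})$ and $M\tilde\theta$ are distinct and have the same log-odds on $S$. They also agree at all other menus, whatever their features, since no rule of $U$ is active there. As $(\tilde\theta,(\tilde x_t))$ ranges over $W$, we obtain an open set of failures.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1 (reduction to the core).}
Let the structured rule $f$ be active at exactly $m$ menus. We show that removing $f$ and these menus does not change whether the design is generically identifying.

Suppose that the reduced data determine $\theta_{-f}$. At each removed menu, $\delta_t$ is strictly monotone in $s_f(x_t)$, so this value is determined. The $m$ feature vectors are affinely independent for almost every $\bx$, and then $s_f$ is determined.

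Suppose instead that reduced identification fails on a set of positive measure. Fix a point of that set and a competitor $\theta'_{-f}\ne\theta_{-f}$. Consider a removed menu with $f\in L_t$. As $s'_f(x_t)$ ranges over $\R$, the value $\delta_t(\theta',x_t)$ ranges over a half-line that is unbounded above. Its endpoint is continuous in $x_t$. Moreover $\delta_t(\theta,x_t)\to+\infty$ as $\alpha_f\to\infty$, uniformly for bounded $\beta_f$ and $x_t$. The case $f\in R_t$ is the same with signs reversed.

Hence, on a nonempty open set of choices of $s_f$ and of the $m$ affinely independent feature vectors, all $m$ equations can be solved for the values $s'_f(x_t)$. Interpolation gives a competitor for the full design. By Fubini's theorem, the full design fails on a set of positive measure.

We may thus assume that the design is its own core, and we drop the stars. If $\G=\varnothing$, then $\delta_t=s_a(x_t)$, and the design is generically identifying if and only if $T\ge m$. Assume from now on that $\G\ne\varnothing$. Note that $K=m(|\G|+1)$.

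\textbf{Step 2 (sufficiency).}
Assume (C1)--(C3), and take a partition into $k\ge2$ blocks. If it separates $a$ from $b$, every menu crosses it, and $T\ge K+1\ge m(k-1)+1$. Otherwise let $U$ be the complement of the block that contains $a$ and $b$. Every menu of $N(U)$ crosses, and $|N(U)|\ge m|U|+1\ge m(k-1)+1$. So Theorem~\ref{thm:general}(ii) applies.

Let $(\pi_t)$ be a symmetry. For $f\ne b$ active at $t$, we have $e_{\pi_tf}-e_{\pi_tb}=v_f-v_b$. Hence $\pi_tf$ is the same at all menus at which $f$ is active. Taking $f=a$ shows this for $\pi_tb$ too. Every rule is active somewhere by (C2), so there is a single map $\pi:\F\to\F$ that restricts to every $\pi_t$.

Each rule $f$ lies on a cycle of $\pi$, because $\pi$ permutes any active set that contains $f$. Each $L_t$ and each $R_t$ is a union of such cycles. Thus $f$ and $\pi f$ give the same response at every menu, and (C3) forces $\pi f=f$. Together with Step~1, this proves that (ii) implies (i), and it proves the last two sentences of the theorem. So far we have used only $d\ge1$.

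\textbf{Step 3 (necessity: reduction to tight counts).}
Assume that the design is generically identifying. Exchanging the scores of two twins preserves all log-odds, and it changes the gate unless the two scores coincide. So (C3) holds.

Apply Theorem~\ref{thm:general}(i) to the partition into singletons, and to the partition whose blocks are $\F\setminus U$ and the singletons of $U$. This gives
\begin{equation}\label{eq:weak}
T\ge K,\qquad |N(U)|\ge m|U|\quad\text{for all }U\subseteq\G.
\end{equation}
Since the design is a core, each structured rule is then active at $m+1$ or more menus. If (C1) or (C2) fails, one of two cases occurs.
\begin{itemize}
\item \emph{Case I.} Some nonempty $U\subseteq\G$ has $|N(U)|=m|U|$.
\item \emph{Case II.} Condition (C2) holds and $T=K$. Here we put $U=\G\cup\{a\}$, so that again $|N(U)|=m|U|$.
\end{itemize}
We construct a witness in each case, which contradicts generic identification by Lemma~\ref{lem:witness}.

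By \eqref{eq:weak}, every $U'\subseteq U$ has $|N(U')|\ge m|U'|$. Hall's theorem, applied to $m$ copies of each rule, therefore divides $N(U)$ among the rules of $U$ so that each rule \emph{owns} $m$ menus at which it is active.

\textbf{Step 4 (extending a partial witness).}
Let $V\subseteq U$, with $a\in V$ in Case II. A \emph{partial witness} on $V$ is a witness for $V$ in a smaller design. This design consists of the menus owned by $V$, with all structured rules outside $V$ erased from the library and the patterns. Both sides of every menu remain nonempty, because they contain $a$ and $b$.

We claim that a partial witness on $V$ extends to $V\cup\{g\}$ for any $g\in U\setminus V$. Choose a nonconstant affine function $\lambda$ that is negative at all feature vectors used so far. Place the menus owned by $g$ at $m$ affinely independent points where $\lambda>0$. At such a menu $t$, let $o_t$ and $o'_t$ be the largest scores on the side opposite to $g$, under $\theta$ and $\theta'$ respectively. Let $\nu$ be the affine function with $\nu(x_t)=o'_t-o_t$ at these $m$ points, and set
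\[
s_g=M\lambda,\qquad s'_g=M\lambda+\nu .
\]

Take $M$ large. At each earlier menu where $g$ is active, its score is then strictly below that of the attention rule on its side, under both gates. At each new menu, $g$ is the strict maximizer on its side under both gates, and $s'_g(x_t)-o'_t=s_g(x_t)-o_t$. Thus (W1) holds. Near $\theta'$, the values $\delta_t^\infty$ at the earlier menus do not depend on the score of $g$, so they determine the scores in $V$. The new menus then determine the score of $g$ at $m$ affinely independent points. Thus (W2) holds, and the claim follows.

Repeating this step gives a partial witness on $U$. In Case II this is a witness. In Case I we will have $s_a=s_b=0$ in both gates. Giving every structured rule outside $U$ the constant score $-1$ then changes no maximum and yields a witness. It remains to find one partial witness in each case.

\textbf{Step 5 (Case I: a cycle of rules).}
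Each rule of $U$ is active at more than $m$ menus of $N(U)$, so it is active at a menu owned by another rule of $U$. Following this relation backward until a rule repeats gives a cycle. That is, there are distinct rules $f_1,\dots,f_j\in U$, with $j\ge2$, and menus $t_1,\dots,t_j$ such that $f_i$ owns $t_i$ and $f_{i+1}$ is active at $t_i$. Indices are taken modulo $j$. Let $V=\{f_1,\dots,f_j\}$, and set $s_a=s_b=0$ in both gates.

Since $d\ge2$, we can choose $2j$ distinct points $c_1,u_1,c_2,u_2,\dots,c_j,u_j$, in this cyclic order, on a circle in $\R^d$. The chord from $u_{i-1}$ to $u_i$ gives an affine function $\lambda_i$ on $\R^d$ that vanishes at these two points, is positive at $c_i$, and is negative at all the other chosen points. Choose affine functions $\mu_i$ and $\Delta_i$ with
\[
\mu_i(u_{i-1})=-1,\quad \mu_i(u_i)=1,\qquad
\Delta_i(c_i)=0,\quad\Delta_i(u_{i-1})=2,\quad\Delta_i(u_i)=\sigma_i,
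\]
where $\sigma_i=1$ if $f_i$ and $f_{i+1}$ are on opposite sides at $t_i$, and $\sigma_i=-1$ otherwise. This is possible because three points of a circle are never collinear. Define
\[
s'_{f_i}=M\lambda_i+\mu_i,\qquad s_{f_i}=s'_{f_i}+\Delta_i .
\]

Place $t_i$ at $u_i$. Place the other $d$ menus owned by $f_i$ at affinely independent points of the hyperplane $\{\Delta_i=0\}$. Take these points so close to $c_i$ that $\lambda_i>0$ and $\lambda_k<0$ there for all $k\neq i$. Since $\Delta_i(u_i)\ne0$, the $m$ feature vectors of the menus owned by $f_i$ are affinely independent. Take $M$ large. For a menu $t$ owned by $f_i$, put $\varepsilon_t=1$ if $f_i\in L_t$ and $\varepsilon_t=-1$ otherwise.

Under $\theta'$, at every menu owned by $f_i$, the score of $f_i$ is positive and the scores of all other rules of $V$ are negative. In particular, at $u_i$ the scores of $f_i$ and $f_{i+1}$ are $1$ and $-1$. So for scores of $V$ near $\theta'_V$, the value $\delta_t^\infty$ equals $\varepsilon_t$ times the score of $f_i$ at $x_t$. Affine independence gives (W2).

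For (W1), consider first a menu placed near $c_i$. There $s_{f_i}=s'_{f_i}>0$, and the other rules of $V$ have negative scores under both gates. So the two values of $\delta_t^\infty$ agree. At $t_i$ we have $\delta^\infty_{t_i}(\theta',u_i)=\varepsilon_{t_i}$. Under $\theta$,
\[
s_{f_i}(u_i)=1+\sigma_i,\qquad s_{f_{i+1}}(u_i)=1,
\]
and the other rules of $V$ have negative scores. If $f_i$ and $f_{i+1}$ are on opposite sides, $\delta^\infty_{t_i}(\theta,u_i)=\varepsilon_{t_i}(2-1)$. If they are on the same side, it is $\varepsilon_{t_i}(\max\{0,1\}-0)$. Both equal $\varepsilon_{t_i}$, so (W1) holds. Finally $\theta\ne\theta'$, because $\Delta_i\ne0$.

\textbf{Step 6 (Case II: an exchange with an attention rule).}
By (C2), $|N(\G)|>m|\G|$. So some structured rule $f$ is active at a menu owned by $a$. Among the $2m$ menus owned by $a$ or $f$, the rule $f$ is thus active at $m+1\ge3$ or more, and it takes the same side at two of them.

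We may assume that this side is left. Otherwise exchange left with right at every menu, exchange the names $a$ and $b$, and renormalize. This only changes the sign of every $\delta_t$. Step~4 is unaffected, since it uses only that these $2m$ menus go to $V=\{a,f\}$ and that every other structured rule owns $m$ menus.

Split the $2m$ menus into two groups of size $m$. Put one menu with $f\in L_t$ in each group, and put all menus at which $f$ abstains in the first group. This is possible because there are at most $m-1$ of the latter. Let $y$ and $w$ denote the first two coordinates of $x$, and set
\[
s'_a=w+y,\quad s'_f=w-y,\qquad s_a=w-y,\quad s_f=w+y .
\]
Place the menus as follows. The last column gives $\delta_t^\infty$ for scores $(\tilde s_a,\tilde s_f)$ near $(s'_a,s'_f)$.
\[
\begin{array}{llll}
\text{group}&\text{response of }f&\text{location of }x_t&\delta^\infty_t\\ \hline
1&\text{left}&y>0&\tilde s_a(x_t)\\
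1&\text{right or abstain}&y=0,\ w<0&\tilde s_a(x_t)\\
2&\text{left}&y<0&\tilde s_f(x_t)\\
2&\text{right}&y=0,\ w>0&\tilde s_a(x_t)-\tilde s_f(x_t)
\end{array}
\]
Each group has at most $d$ points in the hyperplane $\{y=0\}$, so its $m$ points can be chosen affinely independent. The first group then determines $\tilde s_a$, and the second determines $\tilde s_f$. This gives (W2).

For (W1), the two gates have the same scores on $\{y=0\}$. At every other menu $f\in L_t$, and $\delta^\infty_t=\max\{w+y,\,w-y\}$ under both gates. We have therefore found a partial witness on $\{a,f\}$.

Neither case can occur, so (C1) and (C2) hold.
\end{proof}

\section{Proof of Proposition~\ref{prop:every} (identification of every gate)}\label{app:every}

\begin{proof}
\textbf{Step 1 (the dimension of $E_S$).}
For $S\subseteq\T$, let $\rho(S)\le F-1$ be the rank of $\{h_t(\bar x):t\in S\}$. The rank of $\{h_t(x):t\in S\}$ is at least $\rho(S)$ for all $x$ near $\bar x$. Choose $m$ affinely independent points $x^{(1)},\dots,x^{(m)}$ with this property. They need not be the features of any menu.

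If $\theta'\in E_S$, then by \eqref{eq:h} the vector $\omega'(x^{(i)})$ lies in
\[
O_i:=\{\omega\in\R^{\F}_{++}:\ \omega_{f_0}=1,\ h_t(x^{(i)})^\top\omega=0\text{ for all }t\in S\}.
\]
This set contains $\omega(x^{(i)})$ and is open in an affine space of dimension at most $F-1-\rho(S)$. As in the proof of Seror's Corollary~2, interpolating the log-weights expresses $\theta'$ as a smooth function of a point of $O_1\times\dots\times O_m$. Hence
\[
\dim E_S\le m\big(F-1-\rho(S)\big).
\]
For $S=\T$ we have $\rho(S)=F-1$. Each $O_i$ is then a single point, so $E_\T=\{\theta\}$.

\textbf{Step 2 (counting menus).}
Let $S\subsetneq\T$ and pick $t_0\notin S$. There are $m$ disjoint spanning sets that avoid $t_0$. Each has rank $F-1$, so each contains at least $F-1-\rho(S)$ menus outside $S$. Counting $t_0$ as well,
\[
T-|S|\ge m\big(F-1-\rho(S)\big)+1 .
\]
Lemma~\ref{lem:incidence}(b) gives $I(\theta,\bx)=E_\T=\{\theta\}$ for almost every $\bx$.
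\end{proof}

\end{document}
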